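# The Dimension-Independent Order of Runge–Kutta Approximations in Box Constrained Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev, Hager, and Veliov proved an $O(h^2)$ error estimate for Runge–Kutta approximations to control constrained problems. We determine what remains of this estimate when the constant may not depend on the dimensions of the problem. Consider convex linear-quadratic problems with normalized constant coefficients, no mixed state-control term, box constraints, and a control weight with spectrum in $[1,\kappa]$, $\kappa>1$. On uniform meshes, the worst-case error of their schemes over this class has exact order $h^p$, where
$$p=1+\frac2\pi\arctan\frac1{\sqrt\kappa}<\frac32 .$$
The lower bound holds for every consistent scheme with positive weights, whatever its classical order. For diagonal control weights, second order is retained. For every $\kappa>1$, the best constant in the $O(h^2)$ estimate grows at least exponentially with the number of controls.

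**Key words.** optimal control, Runge–Kutta scheme, box constraints, lower bound, condition number, fractional Sobolev space

**AMS subject classifications.** 49M25, 65L06, 46E35

## 1. Introduction

We determine the order with which Runge–Kutta discretizations of box constrained linear-quadratic problems converge uniformly in the number of controls. Dontchev, Hager, and Veliov [7] showed that, under smoothness and coercivity assumptions, suitable schemes have error $O(h^2)$ whenever the derivative of the optimal control has bounded variation. Their model case is a strictly convex linear-quadratic problem with polyhedral constraints, which has finitely many switchings by a theorem of Brunovský [4].

For a box and a well-conditioned cost, one might expect the constant to be insensitive to the number of controls. The stability constants and the Lipschitz constant of the optimal control are independent of dimension. So is the constant in the $O(h^2)$ estimate when the control weight $R$ is diagonal.

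Arbitrarily weak coupling between the controls changes this. If the spectrum of $R$ is only known to lie in $[1,\kappa]$, $\kappa>1$, then for the class of problems in section 2 the uniform order is exactly
$$p=p(\kappa)=1+\frac2\pi\arctan\frac1{\sqrt\kappa}. \tag{1}$$
Thus the order drops from $2$ to less than $3/2$ as soon as $\kappa>1$. It equals $4/3$ at $\kappa=3$ and tends to $1$ as $\kappa\to\infty$. Schemes of higher classical order with positive weights do no better.

The following example, with $2d$ controls, shows the mechanism:
$$\begin{aligned}&\text{minimize}\quad\int_0^1\sum_{j=1}^d\big[(v_j-w_j-y_j)^2+v_jw_j\big]\,dt\\
&\text{subject to}\quad \dot x=v_d+w_d,\quad x(0)=0,\quad v_j\ge0,\quad w_j\ge0,\end{aligned}$$
where $y_1=2t-1$ and $y_{j+1}=\frac23(v_j+w_j)-3^{-j}$. In the variables $v_j\pm w_j$, the quadratic part of the integrand splits into the blocks $\frac34$, $\frac14$, and $\frac1{36}\left(\begin{smallmatrix}25&-24\\-24&27\end{smallmatrix}\right)$. It is therefore positive definite with condition number below $26$ for every $d$.

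The integrand is nonnegative, and it vanishes when $v_j$ and $w_j$ are the positive and negative parts of $y_j$. Each pair of controls thus folds the graph produced by the preceding pair. The optimal $v_d+w_d$ is a sawtooth of height $3^{1-d}$ that vanishes at the midpoints of the mesh of width $h=2^{1-d}$. The implicit midpoint rule returns the final state $0$, whereas $x^*(1)=\frac12h^{\log_23}$. A more efficient way of folding is needed to reach (1).

Earlier estimates generally concern one fixed problem. For nonlinear problems with control constraints, first order is proved for Euler's method in [6], and second order for Runge–Kutta schemes in [7], [9]. Higher-order conditions for smooth solutions are developed in [2], [9], and for Peer methods in [12]. Bang-bang linear-quadratic problems are treated in [19]. Second order in time is proved in [5] for a control constrained parabolic problem with a scalar control weight. Parametric linear and quadratic programs are known to have solution paths with exponentially many pieces [8], [15], [16]. A count of pieces gives no lower bound for the error, however, since the pieces may be negligibly small. We know of no earlier result in which the order of convergence is determined by the condition number.

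Our upper bound rests on an inequality for truncations in the Sobolev space $H^p$. Bourdaud and Meyer [3] and Oswald [18] proved that $f\mapsto|f|$ is bounded there for $1<p<3/2$; see also [13], [17]. The exponent (1) depends on the best constant, which we compute on the line.

Section 2 states the theorems, and section 3 relates the control problem to a fixed point equation. Sections 4–6 contain the estimates for the upper bound. Section 7 constructs the extremal examples, and section 8 completes the proofs.

## 2. The problem and its discretization

We study the problem
$$\begin{aligned}&\text{minimize}\quad C(x(1))+\int_0^1\Big[L(x)+\tfrac12u^{\mathsf T}Ru+r^{\mathsf T}u\Big]dt\\
&\text{subject to}\quad\dot x=Ax+Bu,\quad x(0)=a,\quad u(t)\in U,\end{aligned}\tag{2}$$
with $x(t)\in\mathbf R^n$ and $u(t)\in\mathbf R^m$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the spectral norm. The class $\mathcal P(\kappa)$ consists of all problems (2), with arbitrary $n$ and $m$, that satisfy three conditions.

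*Box.* $U$ is a product of closed intervals, bounded or not, each containing $0$.

*Coercivity.* $C$ and $L$ are convex polynomials of degree at most two, and $R$ is symmetric with spectrum in $[1,\kappa]$.

*Normalization.* The norms of $A$, $B$, $a$, $r$, $\nabla C(0)$, $\nabla L(0)$, $\nabla^2C$, and $\nabla^2L$ are at most $1$.

Each such problem has a unique solution $(x^*,u^*)$. Its costate $\psi^*$ solves $-\dot\psi=A^{\mathsf T}\psi+\nabla L(x^*)$, $\psi(1)=\nabla C(x^*(1))$.

Following [7], we allow stages to share a control. A *scheme* consists of coefficients $a_{ij}$, $b_i$, $1\le i,j\le s$, and a partition of the stages into groups $\mathcal N_l$. Stage $i$ belongs to the group with index $l(i)$. We call the scheme *admissible* if
$$\sum_ib_i=1,\qquad\beta_l:=\sum_{i\in\mathcal N_l}b_i>0\quad\text{for all } l.$$
Put $c_i=\sum_ja_{ij}$, and define $\sigma_l$ by
$$\beta_l(1-\sigma_l)=\sum_{i=1}^s\sum_{j\in\mathcal N_l}b_ia_{ij}.\tag{3}$$
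An admissible scheme is *of second order* if $\sum_ib_ic_i=\frac12$ and $0\le\sigma_l\le1$ for all $l$. In that case $\sum_l\beta_l\sigma_l=\frac12$. Every scheme satisfying conditions (19) and (20) of [7] is of this kind, and the $\sigma_l$ are its control nodes.

Let $h=1/N$, $t_k=kh$, and $t_{kl}=t_k+\sigma_lh$. The discrete problem is to minimize
$$J^h(\mathbf u)=C(\mathbf x_N)+h\sum_{k=0}^{N-1}\Big[\sum_ib_iL(\mathbf y_{ki})+\sum_l\beta_l\big(\tfrac12\mathbf u_{kl}^{\mathsf T}R\mathbf u_{kl}+r^{\mathsf T}\mathbf u_{kl}\big)\Big]$$
over $\mathbf u_{kl}\in U$, where $\mathbf x_0=a$ and
$$\mathbf x_{k+1}=\mathbf x_k+h\sum_ib_i(A\mathbf y_{ki}+B\mathbf u_{kl(i)}),\qquad
\mathbf y_{ki}=\mathbf x_k+h\sum_ja_{ij}(A\mathbf y_{kj}+B\mathbf u_{kl(j)}).\tag{4}$$
The multipliers of (4) are given by $\boldsymbol\psi_N=\nabla C(\mathbf x_N)$ and
$$\boldsymbol\psi_k=\boldsymbol\psi_{k+1}+\sum_j\boldsymbol\lambda_{kj},\qquad
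\boldsymbol\lambda_{kj}=hb_j\nabla L(\mathbf y_{kj})+hA^{\mathsf T}\Big(b_j\boldsymbol\psi_{k+1}+\sum_ia_{ij}\boldsymbol\lambda_{ki}\Big).\tag{5}$$
A superscript $h$ marks the discrete solution. As in [7], its error is measured by
$$E_h=\max_k|\mathbf x^h_k-x^*(t_k)|+\max_k|\boldsymbol\psi^h_k-\psi^*(t_k)|+\max_{k,l}|\mathbf u^h_{kl}-u^*(t_{kl})|.$$
Positive constants $c,c_0,c_1,\dots$, and those implied by $O(\cdot)$, depend only on $\kappa$ and the scheme unless stated otherwise. They never depend on $n$, $m$, or $h$.

**THEOREM 2.1.** *Let $\kappa>1$, and let $p$ be given by* (1).

(i) *For each second-order scheme there is $\bar h>0$ such that, for every problem in $\mathcal P(\kappa)$ and every $h\le\bar h$, the discrete problem has a unique solution and $E_h\le ch^p$. If $R$ is diagonal, then $E_h\le ch^2$.*

(ii) *For each admissible scheme and each sufficiently large $N$, there is a problem in $\mathcal P(\kappa)$ with $n=2$, $m\le cN$, and a piecewise linear optimal control, whose unique discrete solution satisfies*
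$$\min\big\{|\mathbf x_N^h-x^*(1)|,\ |\boldsymbol\psi_k^h-\psi^*(t)|,\ |\mathbf u_{kl}^h-u^*(t)|\big\}\ge c_0h^p\tag{6}$$
*for all $k$, $l$, and $t\in[0,1]$.*

The problem in (ii) has to vary with $N$, since each fixed problem is approximated to second order by the schemes of [7]. At an arbitrarily small cost in the exponent, very few controls are needed.

**THEOREM 2.2.** *Let $\kappa>1$ and $q>p(\kappa)$. Then Theorem 2.1*(ii) *holds with $m\le c\log N$ and with $h^q$ in place of $h^p$. The constants now also depend on $q$.*

*Remark* 2.3. Take $q=3/2$ and $N=\lfloor e^{m/c}\rfloor$. If a second-order scheme satisfies $E_h\le K_mh^2$ for all $h\le\bar h$ and all problems in $\mathcal P(\kappa)$ with two states and at most $m$ controls, then $K_m\ge c_0N^{1/2}$ for large $m$. Hence $K_m$ grows at least exponentially, however close $\kappa$ is to $1$.

## 3. Abstract setting

Throughout, we set
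$$\alpha=p-1\in(0,\tfrac12),\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\Big(\frac\pi4-\frac{\pi\alpha}2\Big).\tag{7}$$
Let $\Phi(g)$ be the minimizer of $\frac12u^{\mathsf T}Ru-g^{\mathsf T}u$ over $U$. The map $\Phi$ is nonexpansive and $\Phi(0)=0$. The minimum principle reads $u^*=\Phi(-B^{\mathsf T}\psi^*-r)$.

Let $P$ be the projection onto $U$, and let $\Theta=2P-I$ be the reflection. It is nonexpansive and acts on each coordinate separately. For $u=\Phi(g)$, put $z=u+(g-Ru)/\sqrt\kappa$. Since $g-Ru$ is normal to $U$ at $u$, we have $Pz=u$ and $\Theta z=u-(g-Ru)/\sqrt\kappa$. Hence
$$z=W\Theta z+\gamma,\qquad u=\tfrac12(z+\Theta z),\tag{8}$$
where $W=(\sqrt\kappa I-R)(\sqrt\kappa I+R)^{-1}$, $\|W\|\le\rho$, and $\gamma=(I+W)g/\sqrt\kappa$. This reformulation underlies the Peaceman–Rachford and modulus methods [14], [1].

For the nonnegative orthant, $\Theta$ is the componentwise absolute value, written $\operatorname{abs}$. We now go in the opposite direction, from such an equation to a control problem. A *$\rho$-system of size $d$* is an equation
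$$\zeta=W\operatorname{abs}\zeta+\gamma_0+t\gamma_1\quad\text{in }\mathbf R^d,\tag{9}$$
together with a vector $e$, where $\|W\|\le\rho$ and $|\gamma_0|,|\gamma_1|,|e|\le1$. The matrix $W$ need not be symmetric.

By the contraction principle, (9) has a unique solution $\zeta(t)$ for each real $t$. It is piecewise linear, since each sign pattern gives an invertible linear system. We call $\Psi(t)=e^{\mathsf T}\operatorname{abs}\zeta(t)$ the *output*. Multiplying $\gamma_0$ and $\gamma_1$ by a positive number multiplies $\zeta$ and $\Psi$ by that number.

**PROPOSITION 3.1.** *For each $\rho$-system of size $d$ there is a problem in $\mathcal P(\kappa)$, with $n=2$, $m=2d+1$, and a piecewise linear optimal control, that has the following property. For every admissible scheme and every $N$, the discrete solution is unique and the left side of* (6) *is at least*
$$c_1\Big|\int_0^1\Psi\,dt-h\sum_{k,l}\beta_l\Psi(t_{kl})\Big|.$$

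*Proof.* For $u=(v,w)\in\mathbf R^{2d}$ and $\epsilon>0$, consider
$$\frac{|v-w-W(v+w)-\epsilon(\gamma_0+t\gamma_1)|^2+2(1-\rho^2)v^{\mathsf T}w}{2(1-\rho)^2}.\tag{10}$$
Up to a function of $t$, this equals $\frac12u^{\mathsf T}R_0u-g(t)^{\mathsf T}u$ with $R_0$ symmetric and $g(t)=g_0+tg_1$. Choose $\epsilon$, depending only on $\kappa$, so that $|g_0|,|g_1|\le\frac12$.

Put $y=v-w$ and $y'=v+w$. From $2|y^{\mathsf T}Wy'|\le\rho|y|^2+|Wy'|^2/\rho$ we obtain
$$(1-\rho)(|y|^2-\rho|y'|^2)\le|y-Wy'|^2\le(1+\rho)(|y|^2+\rho|y'|^2).$$
Since $4v^{\mathsf T}w=|y'|^2-|y|^2$ and $2|u|^2=|y|^2+|y'|^2$, it follows that
$$|u|^2\le u^{\mathsf T}R_0u\le\frac{(1+\rho)^2}{(1-\rho)^2}|u|^2=\kappa|u|^2.$$

Let $\Phi$ correspond to $R_0$ and the nonnegative orthant. On the orthant, (10) is nonnegative and vanishes at $\epsilon(\zeta(t)^+,\zeta(t)^-)$, so this point is $\Phi(g(t))$. With $\bar e=(e,e)/3$, we have $|\bar e|\le\frac12$ and $\bar e^{\mathsf T}\Phi(g(t))=\epsilon\Psi(t)/3$. Put $x_T=\int_0^1\bar e^{\mathsf T}\Phi(g(t))\,dt$, so that $|x_T|\le\frac12$.

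Add an unconstrained scalar control $u_0$, and consider
$$\begin{aligned}&\text{minimize}\quad\tfrac12(x_2(1)-x_T)^2+\int_0^1\big[x_1+\tfrac12u^{\mathsf T}R_0u+\tfrac12u_0^2-(g_0+g_1)^{\mathsf T}u\big]dt\\
&\text{subject to}\quad\dot x_1=g_1^{\mathsf T}u,\quad\dot x_2=\bar e^{\mathsf T}u+\tfrac12u_0,\quad x(0)=0,\quad u\ge0.\end{aligned}$$
This problem lies in $\mathcal P(\kappa)$. Since $\int_0^1x_1\,dt=\int_0^1(1-t)g_1^{\mathsf T}u\,dt$, the integral is minimized by $u^*=\Phi(g)$, $u_0^*=0$. These controls also annihilate the terminal cost. They are therefore optimal, and $\psi_2^*=0$.

By (3) and (4), the discrete counterpart of $\int_0^1x_1\,dt$ is
$$h\sum_{k,l}\beta_l\big[(1-t_{k+1})+h(1-\sigma_l)\big]g_1^{\mathsf T}\mathbf u_{kl}=h\sum_{k,l}\beta_l(1-t_{kl})g_1^{\mathsf T}\mathbf u_{kl}.$$
The discrete cost is strongly convex because $\beta_l>0$. Let $\Delta$ be the second component of $\mathbf x_N^h-x^*(1)$. The optimality conditions show that the discrete values of $u$ are $\Phi(g(t_{kl})-\Delta\bar e)$. All discrete values of $u_0$ equal $-\Delta/2$, and all those of $\psi_2$ equal $\Delta$. The left side of (6) is therefore at least $|\Delta|/2$. Finally,
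$$\Delta=h\sum_{k,l}\beta_l\bar e^{\mathsf T}\Phi(g(t_{kl})-\Delta\bar e)-\tfrac14\Delta-x_T .$$
As $\Phi$ is nonexpansive, this gives $\frac\epsilon3\big|\int_0^1\Psi\,dt-h\sum\beta_l\Psi(t_{kl})\big|\le\frac32|\Delta|$. ∎

## 4. Analysis of the reflection

For functions on $\mathbf R$, write $\|\cdot\|$ for the $L^2$ norm and
$$[f]_\mu^2=\int|\xi|^{2\mu}|\hat f(\xi)|^2d\xi,$$
where the Fourier transform is unitary with kernel $e^{-i\xi t}$. The associated bilinear form is $\langle\cdot,\cdot\rangle_\mu$. If only $\dot f$ is square integrable, $[f]_p$ means $[\dot f]_\alpha$. We show that $\Theta$ expands $[\cdot]_p$ by at most $1/\rho$, which exactly offsets the contraction by $W$ in (8).

For a half-line, the first lemma is a classical case of the Helson–Szegő estimate for the angle between past and future [10].

**LEMMA 4.1.** *If $J$ is an interval and $v\in H^\alpha(\mathbf R)$ is real, then $[(2\cdot\mathbf 1_J-1)v]_\alpha\le\rho^{-1}[v]_\alpha$.*

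*Proof.* Since $\alpha<\frac12$, the space $C_c^\infty(\mathbf R\setminus\partial J)$ is dense in $H^\alpha$. The seminorm is lower semicontinuous under $L^2$ convergence, so we may take $v$ in that space. Let $v_1=\mathbf 1_Jv$ and $v_2=v-v_1$. Because $\rho^{-2}=(1+\sin\pi\alpha)/(1-\sin\pi\alpha)$, it suffices to prove
$$|\langle v_1,v_2\rangle_\alpha|\le\sin(\pi\alpha)[v_1]_\alpha[v_2]_\alpha.\tag{11}$$

Suppose first that the support of $v_1$ lies to the right of that of $v_2$. Then $\hat v_1\overline{\hat v_2}$ is the Fourier transform of a function in $C_c^\infty(0,\infty)$. It extends analytically, with rapid decay, to the lower half-plane. Cauchy's theorem gives $\int(i\xi)^{2\alpha}\hat v_1\overline{\hat v_2}\,d\xi=0$. Equivalently,
$$\operatorname{Re}(e^{i\pi\alpha}Z)=0,\qquad Z=2\int_0^\infty\xi^{2\alpha}\hat v_1\overline{\hat v_2}\,d\xi .$$
Thus $|\langle v_1,v_2\rangle_\alpha|=|\operatorname{Re}Z|=|Z|\sin\pi\alpha$, and the Schwarz inequality gives (11). By symmetry, this settles all half-lines.

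A bounded $J$ may be taken to be $(0,1)$. The Kelvin transform $v(t)\mapsto|t|^{2\mu-1}v(1/t)$ preserves $\langle\cdot,\cdot\rangle_\mu$ on $C_c^\infty(\mathbf R\setminus\{0\})$. Indeed, for $-\frac12<\mu<0$ the form is a multiple of $\iint v_1(t)v_2(t')|t-t'|^{-1-2\mu}dt\,dt'$, and invariance follows by substitution. Both sides of the resulting identity are analytic for $\operatorname{Re}\mu>-\frac12$, so it also holds at $\mu=\alpha$. The transforms of $v_1$ and $v_2$ are supported on opposite sides of $t=1$, and the first case applies. ∎

**PROPOSITION 4.2.** *For every $f\in H^p(\mathbf R;\mathbf R^m)$, we have $[\Theta f]_p\le\rho^{-1}[f]_p$.*

*Proof.* Since $\Theta$ acts coordinatewise, we may assume $m=1$. By density ($p<\frac32$) and lower semicontinuity, we may also assume that $f$ is continuous, piecewise linear, and compactly supported.

For continuous piecewise linear $F$ with compactly supported derivative, put
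$$\mathcal D(F)=\rho^{-2}[F]_p^2-[\Theta F]_p^2 .$$
If $F$ is monotone, then $J=F^{-1}(U)$ is an interval and $(\Theta F)'=(2\cdot\mathbf 1_J-1)\dot F$ almost everywhere. Hence $\mathcal D(F)\ge0$ by Lemma 4.1. We will rearrange $f$ into monotone functions without increasing $\mathcal D$.

By Plancherel's theorem and scaling, there is $c_p>0$ with
$$[F]_p^2=c_p\int_0^\infty\big(\ell^2\|\dot F\|^2-\|F(\cdot+\ell)-F\|^2\big)\ell^{-1-2p}d\ell.$$
For $y<y'$, let $\mu_F(\ell,y,y')$ be the measure of the set of $t$ for which both $y$ and $y'$ lie strictly between $F(t)$ and $F(t+\ell)$. Write each squared increment as a double integral over levels, and use $|\Theta'|=1$. This gives
$$\mathcal D(F)=c_p\int_0^\infty\Big((\rho^{-2}-1)\ell^2\|\dot F\|^2-2\iint_{y<y'}\big(\rho^{-2}-\Theta'(y)\Theta'(y')\big)\mu_F\,dy\,dy'\Big)\frac{d\ell}{\ell^{1+2p}}.$$
The factor $\rho^{-2}-\Theta'(y)\Theta'(y')$ is positive. It therefore suffices to find a finite family $\mathcal F$ of monotone functions with
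$$\sum_{F\in\mathcal F}\|\dot F\|^2=\|\dot f\|^2,\qquad\sum_{F\in\mathcal F}\mu_F\ge\mu_f\quad\text{almost everywhere},\tag{12}$$
for then $\mathcal D(f)\ge\sum_{F\in\mathcal F}\mathcal D(F)\ge0$.

Disregard the finitely many levels taken by $f$ at its vertices. For any other level $y$, list the numbers $1/|\dot f(t)|$, $t\in f^{-1}(y)$, with multiplicity as $\tau_1(y)\le\tau_2(y)\le\cdots$, and continue the list with $+\infty$. Each $\tau_j$ is a step function. For each $j$ and each maximal interval on which $\tau_j$ is finite almost everywhere, include in $\mathcal F$ a nondecreasing function that traverses this interval with slope $1/\tau_j(y)$ at level $y$, and is constant before and after.

Both sides of the equality in (12) equal $\int\sum_j\tau_j^{-1}dy$. Moreover,
$$\sum_{F\in\mathcal F}\mu_F(\ell,y,y')=\sum_j\Big(\ell-\int_y^{y'}\tau_j\Big)^+.$$

Call an open time interval a *passage* if $y<f<y'$ on it and $f$ takes both values $y$, $y'$ at its endpoints. Distinct passages are disjoint. If $t$ is counted by $\mu_f$, then $[t,t+\ell]$ contains a passage. Hence $\mu_f\le\sum_{i\le I}(\ell-\ell_i)$, where $\ell_1,\dots,\ell_I$ are the lengths of the passages shorter than $\ell$. Each of these passages meets every level in $(y,y')$, so
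$$\sum_{i\le I}\ell_i\ge\int_y^{y'}(\tau_1+\dots+\tau_I).$$
This proves the inequality in (12). ∎

## 5. Regularity of the optimal control

Proposition 4.2 does not make (8) a contraction in $H^p$. To reach this endpoint, we combine it with the strict contraction in $L^2$ through a $K$-functional, as in nonlinear interpolation [20].

**LEMMA 5.1.** *If $g\in H^2(\mathbf R;\mathbf R^m)$ and $u=\Phi(g)$, then*
$$\|\dot u(\cdot+\delta)-\dot u\|\le c\,\delta^\alpha\|g\|_{H^2}\quad\text{for all }\delta>0.$$

*Proof.* Write $\Gamma=\|g\|_{H^2}$. The functions $z$ and $\gamma$ in (8) satisfy $\|z\|_{H^1}+\|\gamma\|_{H^2}\le c\Gamma$. Fix $\epsilon>0$, let $S$ be the Fourier multiplier $(1+|\epsilon\xi|^{2p})^{-1}$, and put
$$K(f)=\int\frac{|\xi|^{2p}}{1+|\epsilon\xi|^{2p}}|\hat f|^2d\xi.$$
Completing the square at each frequency gives
$$K(f)+\epsilon^{-2p}\|v-Sf\|^2\le[v]_p^2+\epsilon^{-2p}\|f-v\|^2,$$
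with equality for $v=Sf$. Take $f=\Theta z$ and $v=\Theta Sz$. By Proposition 4.2 and the nonexpansiveness of $\Theta$,
$$\begin{aligned}\rho^2K(\Theta z)+\rho^2\epsilon^{-2p}\|\Theta Sz-S\Theta z\|^2&\le[Sz]_p^2+\rho^2\epsilon^{-2p}\|z-Sz\|^2\\&=K(z)-(1-\rho^2)\epsilon^{-2p}\|z-Sz\|^2.\end{aligned}$$
By (8), $K(z-\gamma)\le\rho^2K(\Theta z)$. Also, since $2p-1<2$,
$$K(z)-K(z-\gamma)\le2\int|\xi|^{2p}|\hat z||\hat\gamma|\,d\xi\le2[z]_1[\gamma]_{2p-1}\le c\Gamma^2.$$
Consequently, $\|z-Sz\|+\|\Theta Sz-S\Theta z\|\le c\Gamma\epsilon^p$. The left side bounds $\|\Theta z-S\Theta z\|$, so $\|u-Su\|\le c\Gamma\epsilon^p$. In particular,
$$\int_{|\xi|\ge1/\epsilon}|\hat u|^2d\xi\le c\Gamma^2\epsilon^{2p}\quad\text{for every }\epsilon>0.$$
Summing over the bands $2^j\le\delta|\xi|<2^{j+1}$, we obtain
$$\|\dot u(\cdot+\delta)-\dot u\|^2\le c\Gamma^2\delta^{2\alpha}\sum_{j\in\mathbf Z}\min(1,4^j)\,4^{-\alpha j}\le c\Gamma^2\delta^{2\alpha}.\qquad∎$$

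Now consider a problem in $\mathcal P(\kappa)$. Strong convexity and the feasibility of $u=0$ give $\|u^*\|_{L^2}\le c$. The state equation, the costate equation, and the relation $u^*=\Phi(g)$ with $g=-B^{\mathsf T}\psi^*-r$ then give
$$\|u^*\|_{W^{1,\infty}}+\|x^*\|_{W^{2,\infty}}+\|\psi^*\|_{W^{2,\infty}}\le c.\tag{13}$$
Define the accumulated quadrature error
$$\eta=\max_k\Big|\int_0^{t_k}u^*dt-h\sum_{j<k}\sum_l\beta_lu^*(t_{jl})\Big|.$$

**LEMMA 5.2.** *For a second-order scheme and a problem in $\mathcal P(\kappa)$, we have $\eta\le ch^p$. If $R$ is diagonal, then $\eta\le ch^2$.*

*Proof.* Extend $g$ affinely beyond $[0,1]$ and multiply by a fixed smooth cutoff, so that $g$ is supported in $[-1,2]$ and $\|g\|_{H^2}\le c$. Let $u=\Phi(g)$.

The quadrature rule is exact for affine functions. Subtracting the linear interpolant of $u$ shows that its error on $[t_j,t_{j+1}]$ is at most $2\iint_{[t_j,t_{j+1}]^2}|\dot u(t)-\dot u(t')|\,dt\,dt'$. Therefore
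$$\eta\le4\int_0^h\!\!\int_0^1|\dot u(t+\delta)-\dot u(t)|\,dt\,d\delta,\tag{14}$$
and Lemma 5.1 gives the first claim.

If $R$ is diagonal, then $u_i=f-(f-y_+)^++(y_--f)^+$, where $f=g_i/R_{ii}$ and $y_\pm$ are the bounds on $u_i$. Terms with infinite bounds are omitted. For a convex $\phi$ with Lipschitz constant $1$, we have $(\phi\circ f)''\ge-|\ddot f|$ as distributions. Thus $(\phi\circ f)''$ is a compactly supported measure of total mass zero, and its variation is at most $2\|\ddot f\|_{L^1}$.

The variation of $\dot u_i$ is therefore at most $c\|\ddot g_i\|$. Applying (14) to the single component $u_i$ bounds its error by $ch^2\|\ddot g_i\|$. Squaring and summing over $i$ proves the second claim. ∎

## 6. Analysis of the residual

The next lemma follows the consistency and stability argument of [7]. We give the proof because the constants must be independent of dimension.

**LEMMA 6.1.** *For a second-order scheme there is $\bar h>0$ such that, for every problem in $\mathcal P(\kappa)$ and every $h\le\bar h$, the discrete problem has a unique solution and $E_h\le c(\eta+h^2)$.*

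*Proof.* For small $h$, the stage equations in (4) and (5) are uniquely solvable. Use the norm $\|\mathbf v\|_h^2=h\sum\beta_l|\mathbf v_{kl}|^2$. In the corresponding inner product,
$$\nabla J^h(\mathbf u)_{kl}=R\mathbf u_{kl}+r+B^{\mathsf T}\boldsymbol\chi_{kl},\qquad
\boldsymbol\chi_{kl}=\boldsymbol\psi_{k+1}+\frac1{\beta_l}\sum_i\sum_{j\in\mathcal N_l}a_{ij}\boldsymbol\lambda_{ki}.$$

*Stability.* A change $\mathbf v$ in the control produces changes satisfying
$$|\delta\mathbf y_{ki}-\delta\mathbf x_k|\le ch\big(|\delta\mathbf x_k|+\max_l|\mathbf v_{kl}|\big).$$
By Gronwall's inequality,
$$|\delta\mathbf x_k|+|\delta\mathbf y_{ki}|+|\delta\boldsymbol\psi_k|+|\delta\boldsymbol\chi_{kl}|\le c\|\mathbf v\|_h.\tag{15}$$
Replacing $\delta\mathbf y_{ki}$ by $\delta\mathbf x_k$ in the second variation of $J^h$ changes it by at most $ch\|\mathbf v\|_h^2$. After this replacement, the terms coming from $C$ and $L$ are nonnegative. Hence $\nabla^2J^h\ge\frac12I$ for small $h$, and there is a unique minimizer.

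*State residual.* Let $\bar{\mathbf u}_{kl}=u^*(t_{kl})$, and mark the corresponding solutions of (4) and (5) by bars. They are uniformly bounded. Put $\varepsilon=\eta+h^2$ and $e_k=\bar{\mathbf x}_k-x^*(t_k)$. By (13),
$$\bar{\mathbf y}_{ki}=\bar{\mathbf x}_k+hc_i\big(A\bar{\mathbf x}_k+Bu^*(t_k)\big)+O(h^2).$$
Since $\sum b_ic_i=\frac12$,
$$\sum_ib_i\bar{\mathbf y}_{ki}=\frac1h\int_{t_k}^{t_{k+1}}x^*dt+O(|e_k|+h^2).\tag{16}$$
It follows that
$$e_{k+1}-e_k=B\Big(h\sum_l\beta_lu^*(t_{kl})-\int_{t_k}^{t_{k+1}}u^*dt\Big)+O(h|e_k|+h^3).$$
We sum over $k$ before taking norms. Gronwall's inequality then gives $|e_k|\le c\varepsilon$.

*Costate residual.* Let $d_k=\bar{\boldsymbol\psi}_k-\psi^*(t_k)$, so that $|d_N|\le c\varepsilon$. From (5),
$$\bar{\boldsymbol\lambda}_{kj}=-hb_j\dot\psi^*(t_{k+1})+O\big(h(|d_{k+1}|+\varepsilon+h)\big).$$
By (3), $\bar{\boldsymbol\chi}_{kl}=\psi^*(t_{kl})+O(|d_{k+1}|+\varepsilon)$. Summing (5) over $j$ gives
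$$\bar{\boldsymbol\psi}_k-\bar{\boldsymbol\psi}_{k+1}=h\nabla L\Big(\sum_jb_j\bar{\mathbf y}_{kj}\Big)+hA^{\mathsf T}\sum_l\beta_l\bar{\boldsymbol\chi}_{kl}.$$
Using (16) and $\sum\beta_l\sigma_l=\frac12$, we find $d_k-d_{k+1}=O(h|d_{k+1}|+h\varepsilon)$. Therefore
$$|d_k|+|\bar{\boldsymbol\chi}_{kl}-\psi^*(t_{kl})|\le c\varepsilon.$$

*Control error.* The discrete optimality condition and the minimum principle at the points $t_{kl}$ yield
$$\tfrac12\|\bar{\mathbf u}-\mathbf u^h\|_h^2\le\langle\nabla J^h(\bar{\mathbf u}),\bar{\mathbf u}-\mathbf u^h\rangle_h\le c\varepsilon\|\bar{\mathbf u}-\mathbf u^h\|_h.$$
By (15), the errors in $\mathbf x^h$, $\boldsymbol\psi^h$, and $\boldsymbol\chi^h$ are uniformly $O(\varepsilon)$. The same holds for $\mathbf u_{kl}^h=\Phi(-B^{\mathsf T}\boldsymbol\chi_{kl}^h-r)$, since $\Phi$ is nonexpansive. ∎

## 7. Extremal systems

We construct a solution of (9) whose components are translates of a discrete version of $\operatorname{sgn}(t)|t|^\nu$, where $\nu=p-\frac12$. Define $f_k$ by
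$$G(w)=w(1-w)^{-1-\nu}=\sum_{k\ge1}f_kw^k,\qquad f_k=0\quad\text{for }k\le0.$$
These are the binomial weights of fractional summation, familiar from [11]. They satisfy $0<f_k\le ck^\nu$ for $k\ge1$. Let $F$ be the piecewise linear interpolant of the values $F(k)=f_k-f_{-k}$, $k\in\mathbf Z$. Then $|F(k)|=f_k+f_{-k}$.

**LEMMA 7.1.** *There is $\delta>0$, depending only on $\kappa$, with the following property. If $M\ge1$ is an integer and $\varphi=(\varphi_0,\dots,\varphi_{2M})$ is real with $\sum\varphi_k=\sum k\varphi_k=0$, then*
$$\sum_{j=1}^{2M-1}\Big(\sum_k\varphi_kF(k-j)\Big)^2+\delta^2|\varphi|^2\le\rho^2\sum_{j=1}^{2M-1}\Big(\sum_k\varphi_k|F(k-j)|\Big)^2.$$

*Proof.* For $j\in\mathbf Z$, put $X_j=\sum_k\varphi_kf_{k-j}$ and $Y_j=\sum_k\varphi_kf_{j-k}$. The inner sums in the statement are $X_j-Y_j$ and $X_j+Y_j$.

The polynomial $\varphi(w)=\sum\varphi_kw^k$ has a double zero at $1$, and $(1-w)^{1-\nu}$ has summable Taylor coefficients. Hence $X$ and $Y$ are summable. On the unit circle, their generating functions are $\varphi\overline G$ and $\varphi G$. Parseval's identity gives
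$$\sum_{j\in\mathbf Z}\big[\rho^2(X_j+Y_j)^2-(X_j-Y_j)^2\big]=\frac1{2\pi}\int_{-\pi}^\pi\Omega(\omega)|\varphi(e^{i\omega})|^2d\omega,\tag{17}$$
where $\Omega=4\rho^2(\operatorname{Re}G)^2-4(\operatorname{Im}G)^2$, evaluated at $e^{i\omega}$, is even.

Let $\vartheta=(1-\nu)\pi/2\in(0,\pi/4)$. By (7), $\rho=\tan\vartheta$. For $0<\omega\le\pi$,
$$G(e^{i\omega})=-\Big(2\sin\frac\omega2\Big)^{-1-\nu}e^{-i\vartheta(1-\omega/\pi)},$$
and consequently
$$\Omega(\omega)=\frac{4\sin(\vartheta\omega/\pi)\,\sin(2\vartheta-\vartheta\omega/\pi)}{\cos^2\vartheta\,\big(2\sin(\omega/2)\big)^{2+2\nu}}.$$
This function is positive and continuous on $(0,\pi]$, and it tends to infinity at $0$. It therefore has a positive lower bound $\delta^2$, and (17) is at least $\delta^2|\varphi|^2$.

Finally, $Y_j=0$ for $j\le0$ and $X_j=0$ for $j\ge2M$. The corresponding terms of (17) are nonpositive, so removing them preserves the lower bound. ∎

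We use the surplus $\delta^2|\varphi|^2$ to generate a prescribed row of tents. Let $T_i$ be the symmetric tent function of height $1$ supported on $[(i-1)/M,\,i/M]$.

**PROPOSITION 7.2.** *There is $c_2>0$, depending only on $\kappa$, with the following property. For every power of two $M$ and every $\mathcal S\subset\{1,\dots,M\}$, some $\rho$-system of size at most $3M$ has output*
$$\Psi(t)=c_2M^{-p}\sum_{i\in\mathcal S}T_i(t),\qquad0\le t\le1.$$

*Proof.* Let $H_1,\dots,H_M$ be the columns of a normalized Hadamard matrix. They are orthonormal and have entries $\pm M^{-1/2}$. For $0\le t\le1$, define
$$\zeta(t)=\Big(\big(F(2Mt-j)\big)_{j=1}^{2M-1},\ \ \delta\sum_{i\in\mathcal S}T_i(t)H_i\Big).$$
Both $\zeta$ and $\operatorname{abs}\zeta$ are affine between consecutive points $k/(2M)$. Let $Z$ and $\tilde Z$ be the matrices whose columns are their respective values at these points, $0\le k\le2M$.

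For $\varphi$ as in Lemma 7.1, the last $M$ components of $Z\varphi$ have squared norm $\delta^2\sum_{i\in\mathcal S}\varphi_{2i-1}^2$. The lemma therefore gives $|Z\varphi|\le\rho|\tilde Z\varphi|$. Hence $\tilde Z\varphi\mapsto Z\varphi$ is a well-defined linear map on a subspace. Extending it by zero on the orthogonal complement gives a matrix $W$ with $\|W\|\le\rho$.

Each row of $Z-W\tilde Z$ is orthogonal to all such $\varphi$, and so is an affine function of $k$. It follows that
$$\zeta(t)-W\operatorname{abs}\zeta(t)=\gamma_0+t\gamma_1$$
for some $\gamma_0$ and $\gamma_1$, first at the points $k/(2M)$ and then on all of $[0,1]$. Since $|\zeta(t)|^2\le cM^{2\nu+1}=cM^{2p}$, we have $|\gamma_0|,|\gamma_1|\le c_3M^p$.

Let $e$ have its last $M$ entries equal to $M^{-1/2}$ and the others zero. At most one tent is nonzero at any point, so $e^{\mathsf T}\operatorname{abs}\zeta=\delta\sum_{i\in\mathcal S}T_i$. Dividing $\gamma_0$ and $\gamma_1$ by $c_3M^p$ completes the proof. ∎

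## 8. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem* 2.1. Part (i) follows from Lemmas 5.2 and 6.1.

For (ii), let $N$ be so large that all $t_{kl}$ lie in $[-1,3]$. Choose a power of two $M$ with $8sN\le M<16sN$. Of the $M/4$ tents supported in $[\frac14,\frac12]$, at most $sN\le M/8$ are nonzero at one of the points $(t_{kl}+1)/4$. Let $\mathcal S$ index the others.

In the system of Proposition 7.2, replace $t$ by $(t+1)/4$ and halve the inhomogeneous term. The result is a $\rho$-system. Its output vanishes at every $t_{kl}$ and has integral at least $c_2M^{-p}/8$ over $[0,1]$. Proposition 3.1 gives (6), with $m\le6M+1$. ∎

*Proof of Theorem* 2.2. We connect systems of fixed size in series. The composition of sawtooth functions is borrowed from lower bounds for neural networks [21].

Choose $\kappa'\in(1,\kappa)$ with $p'=p(\kappa')<q$. Let $\rho'<\rho$ and $c_2'$ be the corresponding constants. Fix a power of two $M>s$ so large that
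$$\theta:=(\rho-\rho')c_2'M^{-p'}\quad\text{satisfies}\quad(2M)^{-q}\le\theta\le\tfrac12.$$
Let $D$ be the least positive integer with $(2M)^D\ge8N$. Then $(2M)^D\le16MN$.

Put $T(y)=2\operatorname{dist}(y,\mathbf Z)$. We have $\sum_iT_i(y)=T(My)$ on $[0,1]$, and $T(MT(y))=T(2My)$ for all $y$. For $t\in[-1,3]$, define
$$\tau_0=\frac{2N(t+1)}{(2M)^D},\qquad\tau_j=T(M\tau_{j-1}).$$
All $\tau_j$ lie in $[0,1]$, and $\tau_D=T(Nt)$. For large $N$, all $t_{kl}$ lie in $[-1,3]$, and at these points $\tau_D$ takes only the values $T(\sigma_l)$. Since $M>s$, some tent $T_{i_0}$ vanishes at all of these values.

For $0\le j\le D$, let $(W_j,\gamma_{0j},\gamma_{1j},e_j)$ be the $\rho'$-system of Proposition 7.2, with $\mathcal S=\{1,\dots,M\}$ if $j<D$ and $\mathcal S=\{i_0\}$ if $j=D$. Couple these systems by
$$\begin{aligned}\zeta_0&=W_0\operatorname{abs}\zeta_0+\gamma_{00}+\tau_0\gamma_{10},\\
\zeta_j&=W_j\operatorname{abs}\zeta_j+\theta^j\gamma_{0j}+(\rho-\rho')\gamma_{1j}\,e_{j-1}^{\mathsf T}\operatorname{abs}\zeta_{j-1},\qquad1\le j\le D.\end{aligned}$$
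The block diagonal part of the combined matrix has norm at most $\rho'$, and its subdiagonal part has norm at most $\rho-\rho'$. The inhomogeneous term is affine in $t$, with coefficients of norm at most $3$.

By induction and positive homogeneity,
$$(\rho-\rho')e_{j-1}^{\mathsf T}\operatorname{abs}\zeta_{j-1}=\theta^j\tau_j,\qquad1\le j\le D.$$
Divide the inhomogeneous term by $3$ and take the output from the last block. We obtain a $\rho$-system of size at most $3M(D+1)\le c\log N$, with
$$\Psi(t)=\tfrac13c_2'M^{-p'}\theta^D\,T_{i_0}(T(Nt)),\qquad-1\le t\le3.$$
This output vanishes at every $t_{kl}$. Moreover, $\int_0^1T_{i_0}(T(Nt))\,dt=1/(2M)$ and $\theta^D\ge(16MN)^{-q}$. Since $M$ does not depend on $N$, Proposition 3.1 completes the proof. ∎

*Remark* 8.1. For $1<p<\frac32$ and real $f\in H^p(\mathbf R)$, Proposition 4.2 gives
$$[\,|f|\,]_p\le\tan\big(\tfrac\pi2(p-\tfrac12)\big)\,[f]_p .$$
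The constant is best possible. With a smaller one, sections 5 and 6 would give an $O(h^p)$ error for the problems of Proposition 3.1 at some $\kappa$ with $p(\kappa)<p$. This contradicts the lower bound just proved for those problems.
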